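# Optimal Filtering on the Rigid-Motion Group SE₃ with Higher-Order Kinematics: A Screw-Axis Law for the Rotation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive pose filters often model a derivative of the velocity as white noise. Their accuracy is usually analysed by linearization, which says nothing about strong noise.

We determine the long-time rotation error of the optimal nonlinear filter on $\mathrm{SE}_3$ for every kinematic order $m\ge2$ and every observation noise level $\sigma$. We assume observations that are linear in the pose matrix, and isotropic Gaussian model noise that drives the velocity and its derivatives but not the pose directly. The error equals that of a scalar phase filter. Its signal-to-noise ratio is the moment of inertia of the observed markers about the current screw axis, divided by $\sigma^2$.

For $m=2$ the filter keeps lock on the angle about this axis. For $m\ge3$ and strong noise it loses and regains lock infinitely often. For the standard marker set, the probability of lock is then exactly $(\sigma^2\lambda_m-1)^{-3/2}$, where $\lambda_m$ is the critical ratio of the scalar filter. If no lower-order noise is stronger than the top-order noise, we prove $\lambda_m\sim2m/\pi$ and obtain the optimal error in closed form as $m\to\infty$.

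**Keywords:** Nonlinear Filtering · Lie Group · Higher-Order Kinematics · Screw Motion · Loss of Lock · Mutual Information

## 1 Introduction

### 1.1 Overview and Motivation

Berger, Lenzen, Becker, Neufeld and Schnörr [1] derived minimum energy filters on $\mathrm{SE}_3$ for kinematic models of arbitrary order. In their experiments high orders help under moderate noise and hurt under intense noise. They attribute the latter to a lack of information in the data. They also report that an extended Kalman filter diverges on a simulated track that their filter follows.

Experiments cannot separate the defects of an algorithm from the limits of the problem. For that one needs the error of the *optimal* filter. The Riccati equation does not supply it, because the question is precisely whether the error stays small enough for linearization.

We answer this question for the rotation error, using the kinematics of [1, Sect. 3.4] without direct pose noise and the linear observations of [1, Sect. 4.1]. Although the state has $6m$ dimensions, its effect on the long-time error passes through one geometric quantity. This quantity keeps fluctuating, and the quality of the optimal filter fluctuates with it.

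### 1.2 Related Work

Minimum energy filtering is due to Mortensen [2] and was developed on Lie groups by Saccon et al. [3]. Extended Kalman filters on groups are treated in [4, 5]. Recent work concerns well-posedness of Mortensen's observer for small disturbances [6] and its higher-order approximation [7]. We know of no earlier determination of the optimal long-time error for higher-order kinematics on $\mathrm{SE}_3$ at arbitrary noise levels.

On the circle, optimal phase demodulation is a classical subject [8], and loss of lock has been studied as a rare event in small noise [9]. Transitions at finite noise occur in the detection of hidden paths [10] and in the stability of infinite-dimensional filters [11]. Closest in spirit are the studies of a diffusing target in noisy images by Kim and Lamacraft [12] and by McCulloch and Nahum [13]. They treat the posterior as a directed polymer, using simulations and methods of statistical physics.

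Our scalar estimates borrow three ideas from polymer theory: the second moment method [14], conditioning on the noise along the planted path [15], and fractional moments [16]. The comparison with the Kalman filter is a continuous-time form of the entropic Kneser–Poulsen inequality of Aishwarya and Li [17]. The reduction to a screw motion uses classical averaging [18].

### 1.3 Contribution and Organization

For the model of Section 2, this paper

- identifies the long-time rotation error of the optimal filter as a function of the screw axis, for all $m\ge2$ and $\sigma>0$ (Theorem 1);
- shows that lock is intermittent for $m\ge3$ and strong noise, and gives its probability (Corollary 1);
- locates the critical signal-to-noise ratio as $m\to\infty$, for bounded lower-order noise, and derives the optimal error in closed form in this limit (Theorem 2, Corollary 2).

Section 3 derives the error law, and Section 4 compares it with the Kalman prediction. Auxiliary results are proved in the appendix.

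### 1.4 Notation

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$ | Frobenius norm, or $L^2$ norm of a function |
| $\operatorname{Rot}(n,a)$ | rotation by the angle $a$ about the unit vector $n$ |
| $x^\perp$ | part of $x$ normal to $n$, read as a complex number so that $n\times$ acts as $i$ |
| $Y^t$ | observations up to time $t$ |
| $I,\ H,\ h$ | mutual information, entropy, differential entropy |
| $o(1)$ | for random functions: uniformly small, in probability |

Let $S$ be a signal of finite mean energy, observed on $[0,T]$ through $dY=\sqrt\gamma\,S\,dt+dW$ with an independent standard Brownian motion $W$. We use three standard facts.

**(F1)** $I(S;Y)=\frac\gamma2\int_0^T\mathbb E|S_t-\mathbb E[S_t|Y^t]|^2dt$ (Duncan [19]).

**(F2)** $\frac d{d\gamma}I(S;Y)=\frac12\int_0^T\mathbb E|S_t-\mathbb E[S_t|Y^T]|^2dt$, and likewise for random vectors (Guo, Shamai and Verdú [20]).

**(F3)** Suppose that $S$ is changed by at most $\varepsilon$ in $L^2[0,T]$, outside an event of probability $\varepsilon$. Then the joint law of $Y$ and the variables underlying the signal changes by $O(\varepsilon)$ in total variation. Hence so does the expectation of any bounded loss. This follows from the Cameron–Martin formula and Pinsker's inequality.

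## 2 Optimal Filtering Approach

### 2.1 State Model with Higher-Order Kinematics

Let $m\ge2$. The pose $E=(R,w)\in\mathrm{SE}_3$ has the body twist $v_1=(\omega,u)\in\mathbb R^6$, and

$$\dot R=R[\omega]_\times,\qquad \dot w=Ru,\qquad dv_j=v_{j+1}\,dt+\sqrt{q_{j+1}}\,dB_{j+1}\quad(1\le j<m).\tag{1}$$

Here $v_m:=0$, the $B_j$ are independent standard Brownian motions in $\mathbb R^6$, $q_m=1$, and $q_2,\dots,q_{m-1}\ge0$. The initial state is $E=\mathrm{Id}$, $v=(v_1,\dots,v_{m-1})=0$. The case $m=2$ is called the constant acceleration model in [1]. We write $\mathcal F_t$ for the history of the state up to time $t$.

### 2.2 Observations and the Screw Axis

Fix finitely many *markers* $a_k=(b_k,\gamma_k)\in\mathbb R^3\times\mathbb R$ that span $\mathbb R^4$. We observe the nonconstant part of $Ea_k$,

$$dY_k=(Rb_k+\gamma_kw)\,dt+\sigma\,dW_k,\tag{2}$$

with independent standard Brownian motions $W_k$. The *standard markers* are the four unit vectors, as in [1, Sect. 6.3.1].

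A twist with $\omega\ne0$ is a screw motion. Its axis direction, axis point and pitch are

$$n=\frac\omega{|\omega|},\qquad c=\frac{\omega\times u}{|\omega|^2},\qquad\chi=\frac{\omega\cdot u}{|\omega|^2},\qquad\text{so that }u=\chi\omega-\omega\times c.\tag{3}$$

Define

$$J=\sum_k|n\times(b_k-\gamma_kc)|^2.\tag{4}$$

For point markers ($\gamma_k=1$), this is their moment of inertia about the screw axis. Since the markers span $\mathbb R^4$, $J$ is at least a positive multiple of $2+|c|^2$. Its range is therefore an interval $[J_{\min},\infty)$ with $J_{\min}>0$.

The twist at time $t>0$ is an isotropic Gaussian vector, so the law of $J_t$ does not depend on $t$. We write $J$ for a variable with this law. For the standard markers $J=2+|c|^2$, and $|c|^2$ is the ratio of independent chi-square variables with two and three degrees of freedom. Thus

$$\mathbb P(J>y)=(y-1)^{-3/2}\qquad(y\ge2).\tag{5}$$

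### 2.3 A Scalar Reference Model

Let $\theta$ be the time integral of one coordinate of $\omega$. Observe

$$dY=\sqrt\lambda\,e^{i\theta}dt+dW,\tag{6}$$

where $W$ has independent standard real and imaginary parts. Put

$$e_{m,t}(\lambda)=\mathbb E\big|e^{i\theta_t}-\mathbb E[e^{i\theta_t}|Y^t]\big|^2\in[0,1].$$

Let $Z_T$ be the likelihood ratio of $Y^T$ with respect to pure noise. By (F1),

$$\mathbb E\log Z_T=\frac{\lambda T}2-I(\theta;Y^T)=\frac\lambda2\int_0^T(1-e_{m,t})\,dt.\tag{7}$$

Linearizing (6) amounts to observing $\sqrt\lambda\,\theta$. The Kalman–Bucy variance of $\theta$ then converges to the value given by the Yovits–Jackson formula [21],

$$P_m(\lambda)=\frac1{2\pi\lambda}\int_{\mathbb R}\log\Big(1+\lambda\sum_{j=2}^mq_jx^{-2j}\Big)dx.\tag{8}$$

The following auxiliary facts are proved in Appendix A.

**Proposition 1.** *As $t\to\infty$, $e_{m,t}$ increases to a continuous nonincreasing function $e_m$ on $(0,\infty)$. Let $\lambda_m=\sup\{\lambda:e_m(\lambda)=1\}$, with $\sup\emptyset=0$. Then*

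$$\min(1,\lambda_m/\lambda)\le e_m(\lambda)\le\min(1,P_m(\lambda)).\tag{9}$$

*In particular, $e_m(\lambda)\to0$ as $\lambda\to\infty$. Moreover, $\lambda_2=0$, and $0<\lambda_m<\infty$ for $m\ge3$.*

## 3 Derivation of the Error Law

### 3.1 The Screw-Axis Law

Let $\hat R_t=\mathbb E[R_t|Y^t]$ be the optimal filter for (1), (2), and put

$$\Delta_t=\tfrac12\|\hat R_t-R_t\|^2,\qquad\Lambda_t=\tfrac12\|\hat R_t-R_tn_tn_t^\top\|^2.$$

The matrix $R_tn_tn_t^\top$ is the average of $R_t\operatorname{Rot}(n_t,a)$ over all angles $a$. A filter that knows the axis but nothing about the angle has $(\Delta_t,\Lambda_t)=(1,0)$. A perfect filter has $(0,1)$.

**Theorem 1.** *In the model (1), (2), let $m\ge2$ and $\sigma>0$. As $t\to\infty$, in $L^1$,*

$$\mathbb E[\Delta_t|\mathcal F_{t-\sqrt t}]-e_m(J_t/\sigma^2)\to0,\qquad\mathbb E[\Lambda_t|\mathcal F_{t-\sqrt t}]-\big(1-e_m(J_t/\sigma^2)\big)\to0.\tag{10}$$

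*Every other estimator of $R_t$ from $Y^t$ has conditional error at least $e_m(J_t/\sigma^2)-o(1)$. Furthermore, as $T\to\infty$, in probability,*

$$\frac1T\int_T^{2T}\big(\Delta_t-e_m(J_t/\sigma^2)\big)dt\to0,\qquad\frac1T\int_T^{2T}(\Delta_t+\Lambda_t)\,dt\to1.\tag{11}$$

The proof is given at the end of this section.

*Remark 1.* The lower bound applies to the minimum energy filters of [1], with any weights and decay rate, and to the Kalman filters of [4, 5].

In view of (10), we say that the filter is *in lock* at time $t$ if $J_t>\sigma^2\lambda_m$. Out of lock, $\hat R_t$ degenerates asymptotically to the rank-one matrix $R_tn_tn_t^\top$.

**Corollary 1.**

*(a) If $\sigma^2\lambda_m<J_{\min}$, and in particular if $m=2$, the filter is always in lock. The limiting error in (10) is then at most $e_m(J_{\min}/\sigma^2)<1$.*

*(b) If $\sigma^2\lambda_m>J_{\min}$, the probability of lock lies strictly between $0$ and $1$. For the standard markers it equals*

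$$(\sigma^2\lambda_m-1)^{-3/2}.$$

*For any markers in this case, almost surely both $(1,0)$ and $(0,1)$ are limit points of $\frac1T\int_T^{2T}(\Delta_t,\Lambda_t)\,dt$ as $T\to\infty$.*

Thus the optimal filter spends arbitrarily long periods out of lock, but no finite noise level makes it lose lock for good.

### 3.2 Reduction to the Scalar Model

We need four lemmas, proved in Appendix B. For a large parameter $t$, call $(t^{-(m-j-1/2)}v_j)_{j<m}$ the *rescaled state*. The rescaled state at time $t-o(t)$ is centred Gaussian, and its covariance converges to a nonsingular matrix. A set of rescaled states is *regular* if it is compact and $\omega\neq0$ on it.

**Lemma 1 (Screw approximation).** *Fix $L$ and a regular set $\mathcal K$. Start (1) from $E=\mathrm{Id}$ and a rescaled state in $\mathcal K$, with screw parameters $n,c,\chi$. Let $\Omega(s)$ be the angular speed of the noise-free motion, and $\Theta(s)=\int_0^s\Omega$. As $t\to\infty$, uniformly over $\mathcal K$ and $s\in[0,L]$,*

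$$R=\operatorname{Rot}(n,\Theta+\theta)+o(1),\tag{12}$$

$$Rb_k+\gamma_kw=e^{i(\Theta+\theta)}\alpha_k+d_k+\gamma_k\Xi+o(1).\tag{13}$$

*Here $\theta$ is a copy of the scalar phase, and $\alpha_k=(b_k-\gamma_kc)^\perp$, so that $\sum|\alpha_k|^2=J$. The functions $d_k$ are deterministic and smooth, and they and each of their derivatives are $O(t^m)$. The laws of $\Xi$ are tight in $C[0,L]$, and $\theta$ and $\Xi$ are independent in every joint limit law.*

Define the *informed filter* $\hat R^L_t=\mathbb E[R_t|Y^t,\mathcal F_{t-L}]$, and form $\Delta_t^L,\Lambda_t^L$ from it.

**Lemma 2 (Informed filter).** *For fixed $L$, as $t\to\infty$, in $L^1$,*

$$\mathbb E[\Delta^L_t|\mathcal F_{t-L}]-e_{m,L}(J_t/\sigma^2)\to0,\qquad\mathbb E[\Delta_t^L+\Lambda^L_t|\mathcal F_{t-L}]\to1.$$

The actual filter may have been out of lock for a time comparable to $t$. To show that it catches up, we give it side information of small entropy and then remove that information.

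**Lemma 3 (Side information).** *Let $dY=S\,dt+\sigma\,dW$, where $S$ has finite mean energy. Let $\xi$ be discrete, with $(S,\xi)$ independent of $W$. Then*

$$\int_0^T\mathbb E\big|\mathbb E[S_t|Y^t,\xi]-\mathbb E[S_t|Y^t]\big|^2dt\le2\sigma^2H(\xi).$$

**Lemma 4 (Reacquisition).** $\ \limsup_{t\to\infty}\mathbb E\Delta_t\le\mathbb E\,e_m(J/\sigma^2)$.

*Proof of Theorem 1.* By orthogonality of conditional expectations and Lemmas 2 and 4,

$$\limsup_t\tfrac12\mathbb E\|\hat R_t^L-\hat R_t\|^2=\limsup_t\big(\mathbb E\Delta_t-\mathbb E\Delta_t^L\big)\le\mathbb E\,(e_m-e_{m,L})(J/\sigma^2).$$

The right side tends to zero as $L\to\infty$. All matrices involved are bounded. Hence $(\Delta_t,\Lambda_t)$ may be replaced by $(\Delta_t^L,\Lambda_t^L)$, and $e_m$ by $e_{m,L}$, with an $L^1$ error that vanishes as $t\to\infty$ and then $L\to\infty$.

Since $J_t-J_{t-\sqrt t}\to0$ in probability, Lemma 2 and the tower property give (10). Given $\mathcal F_{t-L}$, no estimator beats the informed filter. This proves the lower bound.

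The informed filter depends only on the state at $t-L$ and the later observation increments. Therefore the bounded variables $\Delta^L_t-\mathbb E[\Delta^L_t|\mathcal F_{t-L}]$ are uncorrelated at lags greater than $L$. Their average over $[T,2T]$ has variance $O(L/T)$. The same holds for $\Lambda^L$, and (11) follows. ∎

*Proof of Corollary 1.* All but the last claim follow from Proposition 1, Theorem 1 and Section 2.2. Choose $T_i\to\infty$ along which (11) holds almost surely.

The paths $V_i(s)=T_i^{3/2-m}v_1(T_is)$ converge in law in $C[1,2]$ to an $(m-2)$-fold integrated Brownian motion, which has full support there. Fix a constant twist $v^*$. By Fatou's lemma, the event $\{\liminf_i\|V_i-v^*\|_\infty\le\varepsilon\}$ has positive probability.

This is a tail event, because the noise on a bounded time interval contributes only $O(T^{m-2})$ to $v_1(T)$. Hence $v^*$ is almost surely a limit point of $(V_i)$. Apply this to a twist with $J<\sigma^2\lambda_m$ and to a sequence of twists with $J\to\infty$, and use (11). ∎

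## 4 Comparison with Kalman Filters at High Order

We now show that both bounds in (9) become exact at high order.

**Theorem 2.** *Suppose that all $q_j\le1$. As $m\to\infty$,*

$$\frac{\lambda_m}m\to\frac2\pi,\qquad P_m(\kappa m)\to\frac2{\pi\kappa},\qquad e_m(\kappa m)\to\min\Big(1,\frac2{\pi\kappa}\Big)\quad\text{for every }\kappa>0.$$

*Remark 2.* In this limit the optimal error equals the Riccati variance until that variance reaches one square radian. At that point lock is lost. The threshold also has an information-theoretic meaning. The Shannon capacity of the channel (6) is $\lambda/2$, while the linearized model conveys information at the rate $\lambda P_m/2\sim m/\pi$.

**Corollary 2.** *Let all $q_j\le1$, and let $\sigma^2=\pi x/(2m)$ with $x>0$ fixed. Then*

$$\lim_{m\to\infty}\lim_{t\to\infty}\mathbb E\Delta_t=\mathbb E\min(1,x/J).$$

*For the standard markers this equals*

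$$\begin{cases}(3\pi/4-2)\,x,&x\le2,\\[2pt]1+b-3x(b-\arctan b),\quad b=(x-1)^{-1/2},&x\ge2.\end{cases}$$

This follows from Theorems 1 and 2 by bounded convergence and integration against (5).

The main step in Theorem 2 is to bound how long two independent phases can remain coherent. Let $\theta'$ be an independent copy of $\theta$, and put $\varphi=\theta-\theta'$. For a block length $\ell$ and a finite set $S\subset\mathbb N$, define

$$z_k=\frac1\ell\int_{(k-1)\ell}^{k\ell}e^{i\varphi}\,dt,\qquad\Phi(S)=\mathbb E\prod_{k\in S}|z_k|^2.$$

The next two lemmas are proved in Appendix C.

**Lemma 5 (Cost of coherence).** *For each $\kappa\in(0,1/\pi)$ there is $\ell\in(0,1)$ with the following property. For all large $m$ there is $K_m\ge1$ such that $\Phi(S)\le K_me^{-\kappa m\ell|S|}$ for all $S$.*

**Lemma 6 (Cost of gaps).** *Fix $\ell\in(0,1)$ and put $M=2m/\ell$. For all large $m$ and all $S=\{k_1<\dots<k_p\}$, with $k_0=0$,*

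$$\Phi(S)\le\prod_{j=1}^p\min\Big(1,\frac M{k_j-k_{j-1}}\Big)^{m-2}.$$

*Proof of Theorem 2.* The sum in (8) lies between $x^{-2m}$ and $mx^{-2m}$ for $|x|<1$, and is at most $mx^{-4}$ for $|x|>1$. Hence $\lambda P_m(\lambda)=2m/\pi+O(\sqrt m)$ when $\lambda/m$ is fixed. By (9), it remains to prove $\liminf\lambda_m/m\ge2/\pi$.

Fix $0<\kappa'<\kappa<1/\pi$, and take $\ell$ from Lemma 5. Put $\lambda=2\kappa'm$ and $\mu=\lambda\ell$. Choose $a\in(0,\frac12)$ with $(1-2a)\kappa\ge(1+a)\kappa'$. Let $T$ be a multiple of $\ell$. Under (6),

$$Z_T=\mathbb E_{\theta'}\exp\Big(\lambda\int_0^T\cos\varphi\,dt+\sqrt\lambda\operatorname{Re}\int_0^Te^{-i\theta'}dW-\frac{\lambda T}2\Big).$$

The variables $g_k=\ell^{-1/2}\operatorname{Re}\int_{(k-1)\ell}^{k\ell}e^{-i\theta}dW$ are independent standard Gaussians, independent of $\theta$. With $x_k=\operatorname{Re}z_k$, Gaussian conditioning gives

$$\mathbb E[Z_T|g]=\mathbb E_{\theta,\theta'}\prod_ke^{F_k},\qquad F_k=\mu\big(x_k-\tfrac12x_k^2\big)+\sqrt\mu\,x_kg_k.$$

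Put $\beta_k=\mu+\sqrt\mu|g_k|$. Then $F_k\le\beta_k|z_k|$ and $F_k\le\mu/2+\sqrt\mu|g_k|$. Distinguishing whether $\beta_k|z_k|\le1$, we obtain

$$e^{F_k}\le1+2\beta_k|z_k|+\beta_k^2e^{\mu/2+\sqrt\mu|g_k|}|z_k|^2.$$

For $S\subset U$, the expectation of $\prod_{U\setminus S}|z_k|\prod_S|z_k|^2$ is at most $\min(\Phi(S),\Phi(U)^{1/2})$. Expanding the product therefore yields

$$\mathbb E[Z_T|g]\le\sum_{S\subset U}\Phi(S)^{1-2a}\,\Phi(U)^a\prod_{k\in U\setminus S}2\beta_k\prod_{k\in S}\beta_k^2e^{\mu/2+\sqrt\mu|g_k|}.$$

Raise this to the power $a$, use $(\sum y_j)^a\le\sum y_j^a$, and average over $g$. Each $k\in U$ contributes a factor at most $Cm$. Each $k\in S$ contributes a further factor $e^{a(1+a)\mu/2}$. By Lemma 5 and the choice of $a$, these further factors are cancelled by $\Phi(S)^{a(1-2a)}$, up to a power of $K_m$.

Bound $\Phi(U)^{a^2}$ using the geometric mean of Lemmas 5 and 6. Once $a^2(m-2)\ge4$, the sum over each gap of $U$ is at most $3M$. There are $2^{|U|}$ choices of $S$. Thus, for large $m$ and all $T$,

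$$\mathbb E\big[\mathbb E[Z_T|g]^a\big]\le K_m\sum_{p\ge0}\big(Cm^2e^{-a^2\kappa\ell m/2}\big)^p\le2K_m.$$

Jensen's inequality gives $\mathbb E\log Z_T\le a^{-1}\log(2K_m)$. By (7), $e_m(\lambda)=1$, so $\lambda_m\ge2\kappa'm$. ∎

*Remark 3.* For pure rotation about the optical axis, the projective observations of [1] rotate the image points $x^k$ rigidly. With isotropic noise this is exactly (6), with $\lambda=\sum_k|x^k|^2/\sigma^2$. Theorem 2 applies directly to that case.

## 5 Limitations

Theorem 1 treats linear observations and isotropic noise, and it excludes the direct pose noise $\delta_1$ of [1]. It covers neither general projective observations nor the translation error.

It is a long-time statement without a rate. The twist in (1) grows without bound, and the proof uses the resulting fast rotation. Damped kinematics and sampled data need a separate analysis. For fixed $m$, we bound $e_m$ but do not evaluate it. We also give no finite-dimensional filter that attains the optimal error.

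## 6 Conclusion & Future Work

In the model considered, the optimal long-time rotation error on $\mathrm{SE}_3$ is governed by the markers' moment of inertia about the screw axis. The constant acceleration model keeps lock at every noise level. Higher orders keep it at all times when $\sigma^2\lambda_m<J_{\min}$, and intermittently when $\sigma^2\lambda_m>J_{\min}$. It remains open whether minimum energy filters regain lock whenever the optimal filter does.

## Appendix A: Proof of Proposition 1

*Monotonicity.* Reveal the state at time $s$ and remove the known polynomial part of the phase. What remains is the original problem with horizon $t-s$. Hence $e_{m,t}\ge e_{m,t-s}$.

Adding noise lowers $\lambda$. So $e_m$ is nonincreasing, and by (F1) the information rate $\lambda e_m(\lambda)/2$ is nondecreasing. This gives continuity and the lower bound in (9).

*Upper bound* (cf. [17]). For $a\in[0,1]$, observe $\sqrt{a\lambda}\,\theta$ and $\sqrt{(1-a)\lambda}\,e^{i\theta}$ in independent noises. Apply (F2) to each channel conditionally on the other. The derivative of the mutual information in $a$ is

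$$\frac\lambda2\int_0^T\mathbb E\big[\operatorname{Var}(\theta_t|\text{data})-\operatorname{Var}(e^{i\theta_t}|\text{data})\big]dt.$$

It is nonnegative because $x\mapsto e^{ix}$ is 1-Lipschitz. Compare $a=0$ with $a=1$, use (F1), divide by $T$, and let $T\to\infty$. This gives $e_m\le P_m$. By dominated convergence, $P_m(\lambda)\to0$ as $\lambda\to\infty$.

*The case $m\ge3$.* With $\varphi$ as in Section 4, we have $\mathbb EZ_T=\mathbb E\exp(\lambda\int_0^T\cos\varphi)$. Expanding the exponential gives

$$\mathbb EZ_T=\sum_p\frac{\lambda^p}{2^p}\sum_{\epsilon\in\{\pm1\}^p}\int_{0<t_1<\dots<t_p<T}\exp\Big(-\tfrac12\operatorname{Var}\sum_j\epsilon_j\varphi(t_j)\Big)dt.$$

Half the variance is at least $\int_0^\infty f^2$, where $f(x)=\sum_j\epsilon_j(t_j-x)_+^{m-1}/(m-1)!$. With $t_0=0$, put

$$y_j=t_j-t_{j-1},\qquad Q_j=\sum_{l\ge j}\epsilon_l,\qquad D_j=\sum_{l>j}Q_ly_l.$$

On $(t_{j-1},t_j)$, the function $f$ is a polynomial in $t_j-x$. Its two top coefficients are $Q_j/(m-1)!$ and $D_j/(m-2)!$. By scaling and equivalence of norms on polynomials, this interval contributes at least $c_0(Q_j^2y_j^{2m-1}+D_j^2y_j^{2m-3})$, with $c_0=c_0(m)>0$.

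For $j=p,p-2,\dots$, the integer $Q_j$ is odd. For each such $j\ge2$, retain the factor

$$\exp\big(-c_0y_j^{2m-1}-c_0y_{j-1}^{2m-3}(Q_jy_j+D_j)^2\big).$$

Its integral in $y_j$ is at most $C\min(1,y_{j-1}^{3/2-m})$, uniformly in the later gaps. For $m\ge3$ this is integrable in $y_{j-1}$.

Integrate the pairs in increasing order of $j$. If $p$ is odd, the unpaired gap $y_1$ has odd $Q_1$ and contributes a constant. Thus $\mathbb EZ_T\le\sum_p(C\lambda)^p$. For small $\lambda$, Jensen's inequality and (7) give $e_m(\lambda)=1$.

*The case $m=2$.* Fix $\lambda>0$. Reveal $(\theta\bmod2\pi,\dot\theta)$ at the multiples of $L$, rounded to mesh $L^{-3}$. This has entropy $O(\log L)$ per block. By (F3), the error at time $jL+s$, $s\le L$, is then at most $e_{2,s}+O(1/L)$. Lemma 3, whose proof uses only (F1), gives

$$e_2(\lambda)\le\frac1L\int_0^Le_{2,s}(\lambda)\,ds+O\Big(\frac{\log L}L\Big).$$

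If $e_2(\lambda)=1$, it follows from (7) that $\mathbb E\log Z_L=O(\log L)$.

Now split $[0,L]$ into $p=\lceil L^{7/4}\rceil$ equal steps. Let $X$ be $p/L$ times the sum of the squared moduli of the increments of $Y$. Under pure noise, $X$ is chi-square with $2p$ degrees of freedom. The event $\{X>2p+\lambda L/2\}$ then has probability at most $\exp(-c_1L^{1/4})$ for some $c_1>0$.

Under (6), the phase changes by $O(L^{-1/4})$ per step, in probability. So $X$ has noncentrality $\lambda L(1-o(1))$ and fluctuations of order $L^{7/8}$, and the same event has probability tending to one. Data processing for relative entropy gives $\mathbb E\log Z_L\ge c_1L^{1/4}/2$ for large $L$. This is a contradiction, so $\lambda_2=0$. ∎

## Appendix B: Proofs for Section 3

### Proof of Lemma 1

Write $v_1=(\bar\omega+\eta,\bar u+\zeta)$. Here $(\bar\omega,\bar u)$ is the noise-free twist, and $(\eta,\zeta)$ is a copy of the twist process started from zero. Let $n_s,c_s,\chi_s$ be the parameters (3) of $(\bar\omega,\bar u)$.

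The noise-free twist is $t^{m-3/2}$ times a polynomial in $s/t$ determined by the rescaled state. Hence

$$\Omega\asymp t^{m-3/2},\qquad\Omega^{(j)}=O(t^{m-3/2-j}),\qquad\partial_s^j(n_s,c_s,\chi_s)=O(t^{-j}).\tag{14}$$

Integration by parts and approximation give the Riemann–Lebesgue property $\int_0^se^{\pm i\Theta}f\to0$. It holds uniformly in $s$ and for $f$ in compact subsets of $L^1[0,L]$.

*The axis.* Put $\nu=n_s\times n_s'/\Omega$, so that $\bar\omega\times\nu=-n_s'$. Since $d(R\omega)=R\,d\omega$,

$$d\Big[R\Big(\frac\omega\Omega+\nu\Big)\Big]=R\Big[\frac{d\eta}\Omega+\Big(\eta\times\nu+\nu'-\frac{\Omega'}{\Omega^2}\eta\Big)ds\Big].$$

Integrate, multiply by $\Omega(s)$, and use (14). This gives

$$R\omega=\Omega n+\int_0^sR\,d\eta+o(1).\tag{15}$$

In particular, $Rn_s=n+o(1)$.

*The angle.* Let $f_s$ be a nonzero complex vector with $n_s\times f_s=if_s$, transported by $f_s'=-(n_s'\cdot f_s)n_s$. Put $\vartheta=\int_0^s(\Omega+n_s\cdot\eta)$.

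The derivative of $e^{-i\vartheta}Rf_s$ is a multiple of $Rn_s$, with a coefficient bounded in probability. Its part normal to $n$ is therefore $o(1)$. Also $n\cdot Rf_s=(n-Rn_s)\cdot Rf_s=o(1)$. Hence $Rf_s=e^{i\vartheta}f_0+o(1)$. This proves (12) with $\theta=\int_0^sn\cdot\eta$.

*The translation.* Put $z=w+Rc_s$. By (3),

$$z'=\chi_sR\omega+R(\zeta+\eta\times c_s-\chi_s\eta+c_s').$$

Let $B^\perp$ be the part of the rotational component of $B_2$ normal to $n$. By (12), the Itô isometry with Doob's inequality, and the Riemann–Lebesgue property,

$$\int_0^sR\,d\eta=(n\cdot\eta)n+N+o(1),\qquad N=\sqrt{q_2}\int_0^s\operatorname{Rot}(n,\Theta+\theta)\,dB^\perp.$$

Insert (15) into the equation for $z'$ and integrate, using the Riemann–Lebesgue property again. The two terms $\chi(n\cdot\eta)n$ cancel, and

$$z=c+n\int_0^s\chi_s\Omega+\Xi+o(1),\qquad\Xi=\chi\int_0^sN+n\int_0^sn\cdot(\zeta+\eta\times c).$$

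Since $Rb_k+\gamma_kw=R(b_k-\gamma_kc_s)+\gamma_kz$, we obtain (13) with

$$d_k=(n\cdot b_k)n+\gamma_k\Big(c+n\int_0^s\chi_s\Omega\Big).$$

*Independence.* The process $\Xi$ is a continuous linear function of $N$, $\eta^\perp$ and $\zeta$, with bounded coefficients. Conditionally on the rotational noises along $n$, which determine $\theta$, these three processes are jointly centred Gaussian. Each has a fixed marginal law, and $\zeta$ is independent of the others. The cross-covariances of $N$ and $\eta^\perp$ tend to zero by the Riemann–Lebesgue property. This proves tightness and independence in the limit. ∎

### Proof of Lemma 2

Given $\mathcal F_{t-L}$, earlier observations are irrelevant. Left multiplication reduces the problem to $E_{t-L}=\mathrm{Id}$. With probability arbitrarily close to one the rescaled state lies in a fixed regular set, and $J_t-J_{t-L}\to0$ in probability. It thus suffices to find the limiting error along sequences of regular states for which $n$, the $\alpha_k$ and the law of $(\theta,\Xi)$ converge.

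By (12), the error is asymptotically the minimal mean square error for $e^{i\theta_L}$. Subtract the known functions $d_k$ from the observations. By Skorokhod representation and (F3), we may drop the remainder in (13) and replace $(\theta,\Xi)$ by its limit. At an arbitrarily small cost, we may also replace $e^{i\theta}$ and $\Xi$ in the observations by their projections onto a finite-dimensional space $V$ of functions.

The coordinates of the observations along $e^{i\Theta}V$ and along $V$ are then sufficient statistics. These spaces are asymptotically orthogonal. Given the signal, the coordinates are Gaussian, and they converge in total variation to the outputs of two channels with independent noises.

One channel carries only $\Xi$ and is irrelevant. The other carries $(\alpha_ke^{i\theta})_k$. As $V$ increases, it becomes equivalent to (6) with $\lambda=J/\sigma^2$. This proves the first limit.

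By (12), $R_tn_tn_t^\top$ is within $o(1)$ of an $\mathcal F_{t-L}$-measurable matrix. Also $\frac12\|R_t-R_tn_tn_t^\top\|^2=1$. The second limit follows by orthogonality. ∎

### Proof of Lemma 3

We have $I(S;Y)-I(S;Y|\xi)=I(\xi;Y)\le H(\xi)$. Apply (F1) to both terms on the left and use orthogonality. ∎

### Proof of Lemma 4

*Step 1: passing to a time average.* Fix $L\ge2$, and let $\tau$ be the multiple of $L$ nearest to $\sqrt t$. Let $G$ be an independent rigid motion, with Haar-distributed rotation and independent translation $\mathcal N(0,t^{2m}\mathbb 1_3)$. From $Y$ and $G$ we can form observations (2) of $GE$. The process $(GE,v)$ also obeys (1).

Uniformly in $s\le\tau$, the law of $(GE,v)$ at time $t-s$ is within $o(1)$ in total variation of

$$\text{Haar}\otimes\mathcal N(0,t^{2m}\mathbb 1_3)\otimes\operatorname{Law}(v(t)).$$

Indeed, $w$ is of order $t^{m-1/2}$, and the rescaled covariances of $v$ have a common nonsingular limit.

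Condition this product law on a regular set $\mathcal K$ of probability at least $1-\varepsilon$. Start the model from the conditioned law at time zero, and let $F(s)$ be its optimal mean rotation error at time $s$. Run its optimal filter on the last $s$ time units of the observations of $GE$, and undo $G$. This is an estimator of $R_t$. All errors are at most $6$, so

$$\mathbb E\Delta_t\le\frac1\tau\int_0^\tau F(s)\,ds+6\varepsilon+o(1).\tag{16}$$

We now work in this restarted model. During $[0,\tau]$ its rescaled state moves by $o(1)$.

*Step 2: side information.* Let $\mathcal K'$ be a regular neighbourhood of $\mathcal K$, and put $\delta=L^{-m-1}$. From the state at time $jL$, compute

$$R,\quad n,\quad c,\quad\Omega(0),\ \Omega'(0),\ \dots,\ \Omega^{(m-2)}(0),$$

where $\Omega$ is the noise-free speed from that state. Let $\xi_j$ record these quantities to mesh $\delta$, using nets on $\mathrm{SO}_3$ and on the sphere for $R$ and $n$. If the rescaled state was outside $\mathcal K'$ at one of the times $0,L,\dots,jL$, let $\xi_j$ be a dummy symbol. The probability that this occurs in $[0,\tau]$ is $o(1)$.

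Clearly $H(\xi_0)=O(\log t)$. We claim that $H(\xi_{j+1}|\xi_j)\le C\log L$ for large $t$, with $C$ independent of $L$. The entries $R,n,c$ take at most $(C/\delta)^C$ values, so only the speed derivatives need attention.

The number $\Omega^{(l)}(0)$ is $t^{m-3/2-l}$ times a smooth function of the first $l+1$ components of the rescaled state. On a regular set, its Lipschitz constant in the unscaled variable $v_p$, $p\le l+1$, is therefore $O(t^{p-1-l})=O(1)$. The noise in one block changes $v$ by $O(L^m)$ in mean. By (14), $\Omega^{(m-1)}=O(t^{-1/2})$.

Hence Taylor extrapolation from $\xi_j$ predicts the next speed derivatives to within $O(L^m/\delta)$ lattice steps in mean, unless the dummy symbol occurs. An integer variable with mean absolute value $A$ has entropy $O(\log(2+A))$. This proves the claim.

The markers span $\mathbb R^4$, so $R$ is a linear function of the drift in (2). By Lemma 3, revealing all the $\xi_j$ lowers the average of $F$ by at most

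$$C\Big(\frac{\log t}\tau+\frac{\log L}L\Big).\tag{17}$$

*Step 3: an estimator that uses the side information.* Consider a block on which $\xi_j$ is not the dummy symbol, and a time $s\in(0,L]$ within it. A tilde denotes a quantity computed from $\xi_j$. Let $\tilde\Theta$ be the integrated Taylor polynomial of the speed. Then $\tilde\Theta-\Theta=O(L^{-2})+o(1)$ on the block. Form

$$d\tilde Y=(\sigma^2\tilde J)^{-1/2}\,e^{-i\tilde\Theta}\sum_k\overline{\tilde\alpha_k}\,(\tilde R^\top dY_k)^\perp,$$

with normal parts taken relative to $\tilde n$. The noise in $\tilde Y$ is standard and independent of the state process. By Lemma 1, its drift is

$$\sqrt{\tilde J/\sigma^2}\,e^{i\theta}+O(L^{-2})+o(1)+e^{-i\tilde\Theta}(f_1+f_2).$$

Here $f_1$ comes from $w(jL)$ and the $d_k$. With probability tending to one, it and each of its derivatives are $O(t^{m+1})$. The term $f_2$ comes from $\Xi$ and is tight in $C[0,L]$.

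By martingale convergence, the optimal filter for (6) at time $s$ can be approximated in $L^2$ to accuracy $1/L$ by a continuous function, of modulus at most one, of finitely many integrals $\int\psi\,dY$ with $\psi\in C_c^\infty(0,s)$. Choose such an estimator for each of the finitely many values of $\tilde J/\sigma^2$, and apply it to $\tilde Y$.

The contribution of $f_1$ to these integrals vanishes by repeated integration by parts, since each step gains a factor $O(1/\Omega)=O(t^{-1/2})$. The contribution of $f_2$ vanishes by the Riemann–Lebesgue property. By (F3), the resulting estimate $\hat X$ of $e^{i\theta_s}$ has error at most $e_m(\tilde J/\sigma^2)+O(1/L)+o(1)$, uniformly over the blocks.

Estimate the rotation by $\tilde R$ times the map that fixes $\tilde n$ and multiplies its normal plane by $e^{i\tilde\Theta(s)}\hat X$. By (12), its error obeys the same bound. Moreover, $\tilde J$ is within $O(\delta)+o(1)$ of the initial value of $J$.

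Combine this with (16) and (17). Let $t\to\infty$, then $L\to\infty$, then $\varepsilon\to0$. Continuity of $e_m$ gives the claim. ∎

## Appendix C: Proofs for Section 4

### Proof of Lemma 5

Put $r=m-1$. Choose $\varepsilon\in(0,\frac14)$ with

$$1-\varepsilon':=1-\varepsilon-5\varepsilon\log(1/\varepsilon)>\pi\kappa.$$

Choose $\ell=\pi/N$, with $N$ an integer, such that $\sqrt{\pi\ell}\le\varepsilon$.

Since $|z_k|\le1$, we may pass to the largest residue class of $S$ modulo $N$. It has $p\ge\ell|S|/\pi$ elements. The left endpoints $x_1,\dots,x_p$ of its blocks differ by multiples of $\pi$. With $\mathcal B=\prod_k[x_k,x_k+\ell]$,

$$\Phi(S)\le\ell^{-2p}\int_{\mathcal B}\int_{\mathcal B}e^{-V(s,t)/2}\,dt\,ds,\qquad V(s,t)=\operatorname{Var}\sum_k\big(\varphi(t_k)-\varphi(s_k)\big).\tag{18}$$

Fix $s$. Let $f_t$ be the sum of the oriented indicator functions of the intervals from $s_k$ to $t_k$.

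*Constraints at each bandwidth.* For $0<b\le1$, let $\mathrm{PW}_b$ be the space of real $L^2$ functions with spectrum in $[-b,b]$. Let $\Pi_b$ be the orthogonal projection onto those $\psi\in\mathrm{PW}_b$ with $\psi(0)=\dots=\psi^{(r-1)}(0)=0$.

For such $\psi$, the function $\int_0^\cdot\psi$ is the response of the phase to the top-order input $\psi^{(r)}$. The Cauchy–Schwarz inequality gives

$$\langle\psi,f_t\rangle^2\le V\|\psi^{(r)}\|^2\le Vb^{2r}\|\psi\|^2.$$

Hence $\|\Pi_bf_t\|\le b^r\sqrt V$.

The map

$$\mathsf Ty=\sum_ky_k\frac{\sin(\cdot-x_k)}{\sqrt\pi\,(\cdot-x_k)}$$

is an isometry from $\mathbb R^p$ into $\mathrm{PW}_1$. It satisfies $\langle\psi,\mathsf Ty\rangle=\sqrt\pi\sum_ky_k\psi(x_k)$ for $\psi\in\mathrm{PW}_1$.

For points $\tau_k\in[x_k,x_k+\ell]$, we have $\sum_k|\psi(\tau_k)-\psi(x_k)|^2\le\ell\|\psi'\|^2\le\ell\|\psi\|^2$. The mean value theorem therefore gives

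$$\big|\langle\psi,\sqrt\pi(f_t-f_{t'})-\mathsf T(t-t')\rangle\big|\le\varepsilon|t-t'|\,\|\psi\|.$$

Define $A_b=\mathsf T^*\Pi_b\mathsf T$ and $G_b(t)=\sqrt\pi\,\mathsf T^*\Pi_bf_t$. On $\mathcal B$, we have shown that

$$|G_b(t)|\le b^r\sqrt{\pi V},\qquad G_b(t)=A_bt+U_b(t)\ \text{ with $U_b$ $\varepsilon$-Lipschitz}.$$

Extend $U_b$, and hence $G_b$, to $\mathbb R^p$ by composing $U_b$ with the nearest-point projection onto $\mathcal B$.

Each basis function of $\mathsf T$ has energy $b$ in the band $[-b,b]$, and $\Pi_b$ imposes at most $r$ further linear conditions. Therefore $0\le A_b\le\mathbb 1$ and $\operatorname{tr}A_b\ge pb-r$.

*An entropy bound.* Let $X$ have density proportional to $e^{-V(s,\cdot)/2}$ on $\mathcal B$. Put $Q=1+\mathbb EV(s,X)/p$. Then

$$\log\int_{\mathcal B}e^{-V/2}dt=h(X)-\tfrac p2(Q-1).\tag{19}$$

Let $g$ be an independent standard Gaussian vector. Let $\mathcal E(\rho)$ be the minimal mean square error for $X$ given $y=X+\rho g$. Take $\rho=\rho_1b^r$ with $\rho_1=\sqrt{\pi Q}/\varepsilon$. The estimator $y-G_b(y)$ has error

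$$\rho(\mathbb 1-A_b)g-G_b(X)-\big(U_b(y)-U_b(X)\big).$$

Each of the last two terms has $L^2$ norm at most $\varepsilon\rho\sqrt p$. Also $\operatorname{tr}(\mathbb 1-A_b)^2\le\min(p,\,p-pb+r)$. It follows that

$$\mathcal E(\rho)/\rho^2\le p(1-b+5\varepsilon)+r.$$

By (F2), the derivative of $h(X+\rho g)$ with respect to $\log\rho$ is $p-\mathcal E(\rho)/\rho^2$. Integrate over $b\in[\varepsilon,1]$, using $d\log\rho=r\,db/b$ and $h(X)\le h(X+\rho g)$. We obtain

$$h(X)\le h(X+\rho_1g)-(1-\varepsilon')rp+r^2\log(1/\varepsilon).$$

The Gaussian maximum entropy bound gives

$$h(X+\rho_1g)\le\tfrac p2\log\big(2\pi e(\ell^2+\rho_1^2)\big)\le C_\varepsilon p+\tfrac p2(Q-1).$$

Insert these estimates into (19) and then into (18):

$$\Phi(S)\le\varepsilon^{-r^2}\exp\big(p\,[C_\varepsilon-\log\ell-(1-\varepsilon')r]\big).$$

For large $m$, the square bracket is at most $-\pi\kappa m$. This proves the lemma with $K_m=\varepsilon^{-r^2}$. ∎

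### Proof of Lemma 6

Condition on both phase processes up to the end of block $k_{j-1}$. Suppose $d=k_j-k_{j-1}\ge M$. Block $k_j$ then starts after a time $y=(d-1)\ell\ge d\ell/2\ge m$.

For $s,t$ in that block, the top-order noise during this gap alone gives

$$\operatorname{Var}\big(\varphi(t)-\varphi(s)\mid\text{past}\big)\ge(t-s)^2\Sigma^2,\qquad\Sigma^2=\frac{y^{2m-3}}{(2m-3)\,(m-2)!^2}.$$

Hence $\mathbb E[|z_{k_j}|^2\mid\text{past}]\le\sqrt{2\pi}/(\ell\Sigma)$. Since $m^{m-2}/(m-2)!\to\infty$, this is at most $(m/y)^{m-2}\le(M/d)^{m-2}$ for large $m$. For $d<M$, use $|z_{k_j}|\le1$. Successive conditioning completes the proof. ∎
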